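# The Tuning Curve of Expectile V-Learning: A Lipschitz Bound and Its Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectile V-Learning (EVL) uses a parameter $\tau$ to move from the behavior value to the optimal value, and its fixed point increases with $\tau$. We ask how much of this regularity passes to the return of the advantage-weighted policy. We work with exact tabular values and one-step advantages, at horizon $H=1/(1-\gamma)$ and inverse temperature $\beta$. In every finite MDP, the normalized return is $(\beta H^2/16)$-Lipschitz in the log-odds of $\tau$. Our main result is a converse. Fix an accuracy and a compact range of $\tau$, let $H$ be large, and let $\ln H\le\beta\le\mathrm{poly}(H)$. Then, for a constant $c>0$, *every* $c\beta H^2$-Lipschitz function into $[0,1]$ is, to that accuracy, the return curve of a polynomial-size deterministic MDP with two actions and uniform behavior. In this regime, tuning $\tau$ from approximate policy evaluations takes $\Theta(\beta H^2)$ trials in the worst case. For $1\le\beta<\ln H$, the bounds match up to a factor $O(\sqrt{\ln H})$. With greedy extraction, the return can oscillate exponentially often in the number of states, and tuning over $[0.1,0.9]$ is NP-hard.

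## 1 Introduction

Offline reinforcement learning is used when interaction is costly, so it matters how many policies must be tested before a good one is found. In expectile-based methods, a main quantity to tune is the expectile level $\tau$.

Ma et al. (2021) introduce EVL as the value-learning part of Value-based Episodic Memory (VEM). They prove that its fixed point is nondecreasing in $\tau$ and, in deterministic environments, tends to the optimal value as $\tau\to1$. They describe this as a smooth interpolation, examine $\tau\in\{0.1,\dots,0.9\}$, and select a level for each task. Their guarantees concern values, whereas the selection depends on the return of the extracted policy. We call this return, as a function of $\tau$, the *tuning curve*.

One might hope to strengthen the guarantees and show that the tuning curve is monotone, unimodal, or visible on a coarse grid. We show that all three fail, even with deterministic dynamics, two equally likely actions and unlimited data. In our examples, the trajectory of the extracted policy estimates the level $\tau$ that was used in training. The environment then pays a prescribed function of the estimate.

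We prove three results.

1. The tuning curve is $O(\beta H^2)$-Lipschitz in the log-odds of $\tau$ (Theorem 1).
2. On a fixed compact range, for large $H$ and $\ln H\le\beta\le\mathrm{poly}(H)$, this is the only constraint, up to a constant factor and a fixed additive error (Theorem 2). This determines the order of the number of tuning trials (Corollary 1).
3. With greedy extraction in deterministic two-action MDPs under uniform behavior, the largest number of oscillations on $S$ states is $2^{\Theta(S)}$, and choosing a good $\tau\in[0.1,0.9]$ is NP-hard (Theorem 3).

## 2 Background

### 2.1 Preliminaries

We consider a finite MDP with rewards $r(s,a)\in[0,1]$, discount $\gamma$, start state $s_0$ and behavior policy $\mu$. Put $H=1/(1-\gamma)$. All values and returns are multiplied by $1-\gamma$, so they lie in $[0,1]$. An MDP is **binary** if it is deterministic, has two actions, and has uniform $\mu$. We write $\sigma(x)=1/(1+e^{-x})$ and $\operatorname{logit}=\sigma^{-1}$.

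### 2.2 Expectile Values and Advantage Weighting

For $\tau\in(0,1)$, the EVL fixed point $V_\tau$ is the unique solution of

$$\sum_a\mu(a|s)\big[\tau\max(A_\tau(s,a),0)+(1-\tau)\min(A_\tau(s,a),0)\big]=0\quad\text{for all }s, \tag{1}$$

where $Q_\tau(s,a)=(1-\gamma)r(s,a)+\gamma\mathbb E[V_\tau(s')\mid s,a]$ and $A_\tau=Q_\tau-V_\tau$. Existence and uniqueness hold because the exact expectile backup is a $\gamma$-contraction. Implicit Q-Learning (IQL; Kostrikov et al., 2021) has the same fixed point.

Advantage-weighted regression (Peng et al., 2019), with inverse temperature $\beta$ on unnormalized advantages, gives

$$\pi_\tau(a|s)\propto\mu(a|s)\exp\big(BA_\tau(s,a)\big),\qquad B=\beta H. \tag{2}$$

The **tuning curve** is $J_\beta(\tau)=V^{\pi_\tau}(s_0)$. We write $J_\infty$ for the greedy policy, with ties broken by $\mu$.

These two cases correspond to the two weightings of Ma et al. Their softmax weighting gives (2) in the population limit. In a binary MDP, their Leaky-ReLU objective increases with the probability of the better action, which leads to the greedy policy.

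For $\tau>1/2$, the memory operator analyzed by Ma et al. also has fixed point $V_\tau$ (their Lemma 4). Maximizing over *expected* multi-step returns then leaves $Q_\tau$ unchanged, because $\mathcal T^\mu V_\tau\le V_\tau$. Remark 2 treats maxima over sampled returns.

## 3 Method

This section constructs a binary MDP with a prescribed tuning curve $F$ on $I=[\eta,1-\eta]$. A *sensor* has a value that changes quickly with $\tau$. A *stage* uses many sensors to estimate $\tau$. A tree of stages refines the estimate and pays $F$ at the result.

### 3.1 Layered MDPs

A *layered graph* is a rooted acyclic graph in which all paths from the root to a node $v$ have the same length $d(v)$. Each internal node has two children $v_0,v_1$, which may coincide. Each leaf has a payoff in $[0,1]$.

Given $n\ge\max_v d(v)$, we turn the graph into a binary MDP. Internal nodes have reward zero. A leaf $v$ with payoff $y$ is absorbing and has reward $\gamma^{n-d(v)}y$. Define $U(v)$ to be the payoff at a leaf, and otherwise

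$$U(v)=e(U(v_0),U(v_1)),\qquad e(x,y)=\tau\max(x,y)+(1-\tau)\min(x,y).$$

We call $U(v)$ the value of the node. Substitution in (1) gives $V_\tau(v)=\gamma^{n-d(v)}U(v)$. Hence

$$\pi_\tau(1|v)=\sigma\big(B\gamma^{n-d(v)}[U(v_1)-U(v_0)]\big),\qquad J_\beta(\tau)=\gamma^n\,\mathbb E[\text{payoff reached}]. \tag{3}$$

We use three immediate properties of $e$:

- **(E1)** It lies between its arguments.
- **(E2)** It is monotone and $1$-Lipschitz in the maximum norm.
- **(E3)** For $\tau\in I$, it is $(1-\eta)$-Lipschitz in each argument separately.

**Parameters.** Fix $\varepsilon,\eta\in(0,1/2)$ and an integer $\kappa\ge1$, and assume $1\le\beta\le H^\kappa$. Set

$$b=\frac\varepsilon8,\qquad Z=3\kappa+7,\qquad\delta=\frac bZ,\qquad n=\lfloor bH\rfloor,\qquad N=\Big\lfloor\frac{bH}2\Big\rfloor,$$

$$T=\Big\lfloor\frac b{12Z}\min\Big(H,\frac B{\ln H}\Big)\Big\rfloor,\qquad g=\frac{1+4\ln H}B,\qquad\zeta=\frac1{BH^2},\qquad\ell=\Big\lceil\frac{\ln(1/\zeta)}\eta\Big\rceil,$$

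$$w_*=\frac4{bB\sqrt N},\qquad\rho=\frac{16}{\eta\sqrt{T\delta}}.$$

We have $\ell=O(\ln H)$ and $T=\Omega(H/\ln H)$. For all sufficiently large $H$, uniformly in $\beta$, it follows that

$$\begin{gathered}\ell\le T,\qquad 1/B\le b/2,\qquad 1/H\le\delta,\qquad\rho\le H^{-1/3},\qquad H^{-\kappa-2}\le w_*\le1-2\eta,\\ Z(T+\ell)g\le b,\qquad Z(2T+\ell)+N\le\tfrac34bH\le n,\qquad\gamma^n\ge1-b\ge\tfrac12.\end{gathered} \tag{4}$$

### 3.2 Sensors

A *window* is an interval $W=[u,u+w]\subseteq I$ with $w\ge w_*$. Put $\lambda=1/(Bw)$ and

$$\psi(k)=\operatorname{clip}_{[-b,b]}\big(\lambda(k/N-u)\big),\qquad\Psi(\tau)=\mathbb E\,\psi(\operatorname{Bin}(N,\tau)),\qquad D(\tau)=\Psi(\tau)-\Psi(u+w).$$

The **sensor** for $W$ at level $h$ has nodes $(i,k)$ for $0\le k\le i\le N$. For $i<N$, the children of $(i,k)$ are $(i+1,k)$ and $(i+1,k+1)$. The leaf $(N,k)$ pays $h+\psi(k)-\Psi(u+w)$, which is within $2b$ of $h$.

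### 3.3 Estimation Stages

A **stage** with window $W$ and level $h$ has root $C_{0,0}$ and three kinds of nodes.

- **Counters** $C_{t,k}$, for $0\le k\le t\le T$. If $t<T$, child $i\in\{0,1\}$ of $C_{t,k}$ is $G_{t,k,i}$.
- **Gates** $G_{t,k,i}$. A gate either continues to $C_{t+1,k+i}$ or exits. For $i=0$, the exit is a leaf with payoff $h+tg$. For $i=1$, it is a sensor for $W$ at level $h+tg$, shared by all $k$.
- **Chains** $L_{k,0},\dots,L_{k,\ell}$, with $L_{k,0}=C_{T,k}$. For $j<\ell$, the node $L_{k,j}$ either continues to $L_{k,j+1}$ or exits to a leaf with payoff $h+(T+j)g$.

We call $L_{k,\ell}$ **port** $k$. It is identified with the root of whatever graph is attached there. Put $h^+=h+(T+\ell)g$.

The exit levels rise, so the policy almost always continues. The values still put constant weight on every exit. As a result, the sensors influence the choices at the counters, while the chains suppress the influence of everything beyond the ports.

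Let $d_t$ be the depth of the nodes $C_{t,k}$ in the whole graph. Define

$$p_t(\tau)=\sigma\big(B\gamma^{n-d_t}(1-\tau)D(\tau)\big),\qquad M(\tau)=\sum_{t<T}p_t(\tau),\qquad\hat\tau_k=\arg\min_{x\in W}|M(x)-k|. \tag{5}$$

The estimates $\hat\tau_k$ do not depend on what is attached to the ports.

### 3.4 The Complete Environment

We arrange stages in a tree with $Z$ generations. Generation $z$ has level $3b+(z-1)(T+\ell)g$ and windows of width $w_z$, where

$$w_1=1-2\eta,\qquad w_{z+1}=\max(\rho w_z,w_*).$$

By (4), $w_Z=w_*$. The first stage has window $I$.

At port $k$ of a stage in generation $z<Z$, we attach a stage whose window contains $I\cap[\hat\tau_k-\rho w_z/2,\ \hat\tau_k+\rho w_z/2]$. Such a window exists because $\rho w_z\le w_{z+1}\le|I|$. In generation $Z$, port $k$ is a leaf with payoff $\operatorname{clip}_{[4b,1-4b]}F(\hat\tau_k)$.

By (4), all levels lie in $[3b,4b]$, all payoffs lie in $[b,1-4b]$, and the depth is at most $\frac34bH$.

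## 4 Theoretical Analysis

We first bound the slope of every tuning curve, then give the converse and its consequences. Proofs are in Appendix A.

### 4.1 Smoothness in the Expectile

**Theorem 1.** *For every finite MDP, every behavior policy, every $0\le\beta<\infty$ and all $0<\tau\le\tau'<1$, put $\Delta=\operatorname{logit}\tau'-\operatorname{logit}\tau$. Then*

$$0\le V_{\tau'}(s)-V_\tau(s)\le\frac{\sqrt H}4\Delta\quad\text{for all }s,\qquad|J_\beta(\tau')-J_\beta(\tau)|\le\frac{\beta H^2}{16}\Delta.$$

The first inequality is the monotonicity proved by Ma et al. The upper bounds require neither determinism nor coverage. On $I$, they make $J_\beta$ Lipschitz in $\tau$ with constant $\beta H^2/(16\eta(1-\eta))$.

### 4.2 Realizing a Prescribed Curve

The next three lemmas use the parameters of Section 3 and assume (4).

**Lemma 1.** *A sensor for $W$ at level $h$ has value $h+D(\tau)$. On $W$, we have $\frac34\lambda\le D'\le\lambda$ and $-1/B\le D\le0$.*

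**Lemma 2.** *Consider a stage with $\tau\in W$ and arbitrary graphs at its ports. For all admissible indices:*

*(a) $|U(C_{t,k})-U(C_{t,k'})|\le\zeta$.*

*(b) $U(C_{t,k})\ge h+tg-1/B$.*

*(c) If port $k$ has value at least $h^+-1/B$, then $U(L_{k,j})\ge h+(T+j)g-1/B$.*

Call port $k$ *accurate* if $|\hat\tau_k-\tau|\le\rho w/2$.

**Lemma 3.** *Suppose that $\tau\in W$ and every accurate port has value at least $h^+-1/B$. Then $\pi_\tau$, started at $C_{0,0}$, reaches an accurate port with probability at least $1-2\delta$.*

Applying Lemma 3 once per generation gives the main result.

**Theorem 2.** *Fix $\varepsilon,\eta\in(0,1/2)$ and an integer $\kappa\ge1$. There are $c,H_0>0$ with the following property. Let $H\ge H_0$, $1\le\beta\le H^\kappa$ and*

$$\Lambda=c\,\beta H^2\min\Big\{1,\sqrt{\beta/\ln H}\Big\}.$$

*For every $\Lambda$-Lipschitz function $F:[\eta,1-\eta]\to[0,1]$, there is a binary MDP with horizon $H$ and $O(H^{3\kappa+9})$ states such that*

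$$|J_\beta(\tau)-F(\tau)|\le\varepsilon\quad\text{for all }\tau\in[\eta,1-\eta].$$

*The transitions do not depend on $F$. For any two choices of $F$, the values $V_\tau(s_0)$ differ by at most $H^{-3}$ throughout this interval.*

**Remark 1.** For $\beta\ge\ln H$, the Lipschitz constants in Theorems 1 and 2 have the same order. It factors as $B\cdot\sqrt H\cdot\sqrt H$. One $\sqrt H$ is the slope of a sensor, and the other comes from averaging order $H$ choices. The last claim of Theorem 2 shows that almost identical start-state value curves can accompany increasing, decreasing or rapidly oscillating returns.

**Remark 2.** Suppose the policy weights use the maximum of the sampled $j$-step returns over $j\le n_{\max}$, bootstrapped from $V_\tau$. For each fixed $n_{\max}$, Theorem 2 still holds, with constants that also depend on $n_{\max}$.

### 4.3 The Cost of Tuning

A *tuner* chooses levels in $I$ adaptively, possibly at random, and finally outputs a level in $I$. Each trial $\tau$ returns some number within $\varepsilon$ of $J_\beta(\tau)$. The tuner has no other access to the MDP.

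**Corollary 1.** *(a) In every finite MDP, for $0<\beta<\infty$, a fixed grid of $\big\lceil\frac{\beta H^2}{16\varepsilon}\ln\frac{1-\eta}\eta\big\rceil$ trials finds a level whose return is within $3\varepsilon$ of $\max_IJ_\beta$.*

*(b) Under the assumptions of Theorem 2, let $K=\lfloor(1-2\eta)\Lambda/2\rfloor$. For every tuner with $m$ trials, there are a binary MDP and valid answers such that $\max_IJ_\beta\ge1-\varepsilon$, yet the output has return at most $\varepsilon$ with probability at least $1-(m+1)/K$.*

Thus, for fixed $\varepsilon<1/5$ and $\ln H\le\beta\le H^\kappa$, the worst-case number of trials is $\Theta(\beta H^2)$. Adaptive search improves on a grid by at most a constant factor.

With exact data in a binary MDP, one could take $\tau$ close to $1$. Ma et al. advise against this because estimation errors are then amplified. One such error is enough to extend our construction to the whole range of $\tau$.

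**Corollary 2.** *Make the assumptions of Theorem 2, with $c$ and $H_0$ adjusted. Let $F:(0,1)\to[0,1]$ be $\Lambda$-Lipschitz and zero outside $I$. There is a binary MDP whose logged reward is wrong at one absorbing state, such that the policy (2) computed from the logged rewards has true return within $\varepsilon$ of $F(\tau)$ for every $\tau\in(0,1)$.*

### 4.4 Greedy Extraction

Theorem 1 gives no bound as $\beta\to\infty$. In that limit, small MDPs already have very complicated curves.

**Theorem 3.** *(a) In a binary MDP with $S$ states, $J_\infty$ is piecewise constant with at most $S^22^S$ discontinuities.*

*(b) For every $k\ge1$, there is a binary MDP with $O(k)$ states and $H=O(k)$ in which $J_\infty$ is alternately at least $0.9$ and at most $0.1$ along $2^k+1$ equally spaced levels in $[5/8,3/4]$.*

*(c) Given a binary MDP with rational rewards and discount, it is NP-hard to distinguish $\max_{[0.1,0.9]}J_\infty\ge0.9$ from $\max_{[0.1,0.9]}J_\infty\le0.1$.*

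## 5 Related Work

**Expectile value learning.** The closest results are the monotonicity and limit theorems of Ma et al. (2021) and Kostrikov et al. (2021). Ghanem and Ghogho (2026) prove monotonicity for multi-step expectile values and observe non-monotone performance in experiments. For a model-based expectile method, Park and Lee (2024) suggest raising $\tau$ until performance falls. Theorem 2 shows that the same rule has no general guarantee for EVL or IQL. Kurenkov and Kolesnikov (2022) study evaluation budgets empirically. We know of no earlier characterization of expectile tuning curves or matching bounds on the number of trials.

The representation of an expectile value by a reweighted behavior policy is known (Hansen-Estruch et al., 2023). Theorem 1 combines it with the total-variance method of Azar et al. (2013). Its square-root bound on values parallels the bound of Moore and Shannon (1956) on the slope of reliability polynomials.

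**Parameter paths.** Exponentially complex regularization paths are known for the lasso (Mairal and Yu, 2012) and for support vector machines (Gärtner et al., 2012). Chen et al. (2021) design generalization curves for linear regression with prescribed rises and falls. These works concern other models and serve as precedents for our questions. Theorem 3 uses the iterated tent map, as in Telgarsky (2016), and the idea of encoding circuits in MDPs (Papadimitriou and Tsitsiklis, 1987). Corollary 1(b) applies the standard hidden-bump argument from Lipschitz optimization.

## 6 Conclusion

The monotonicity of EVL values does not extend to returns. On a fixed compact range, for large $H$ and $\ln H\le\beta\le\mathrm{poly}(H)$, a Lipschitz bound of order $\beta H^2$ describes the possible tuning curves up to a constant factor and a fixed error.

These are worst-case results, and the constants in the construction are not optimized. A gap of at most $O(\sqrt{\ln H})$ remains for $1\le\beta<\ln H$. We have not analyzed unbounded sampled memory, or a critic that is itself regressed on sampled maxima, as in the implementation of VEM.

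## A Proofs

### A.1 Proof of Theorem 1

**Piecewise smoothness.** For a set $E$ of state-action pairs, let $\omega=\tau$ on $E$ and $\omega=1-\tau$ elsewhere. Let $\nu(a|s)\propto\mu(a|s)\omega(s,a)$. The value $V^E_\tau$ and advantage $A^E_\tau$ of this policy are rational in $\tau$, with no pole in $(0,1)$.

Call $E$ *consistent* at $\tau$ if $A^E_\tau\ge0$ on $E$ and $A^E_\tau\le0$ elsewhere. In that case the Bellman equation of $\nu$ is (1), so $V^E_\tau=V_\tau$. Conversely, (1) shows that $E=\{A_\tau>0\}$ is consistent at $\tau$.

Let $\mathcal X$ be the finite set of zeros of those functions $A^E_\cdot(s,a)$ that are not identically zero. If $E$ is consistent at one point of a component of $(0,1)\setminus\mathcal X$, then it is consistent on the closure of that component in $(0,1)$. Thus $V_\tau$ is continuous and piecewise rational. It suffices to bound derivatives inside each component. A dot denotes differentiation with respect to $\operatorname{logit}\tau$.

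**A variance bound.** For a stationary policy $\pi$, let $v_\pi(s)=\operatorname{Var}_{a\sim\pi}Q^\pi(s,a)$. Jensen's inequality and $r^2\le r$ give

$$v_\pi(s)\le(1-\gamma)\mathbb E_\pi r+\gamma\mathbb E_\pi V^\pi(s')^2-V^\pi(s)^2.$$

Along a trajectory from $s$, this telescopes to $\sum_t\gamma^t\mathbb E_\pi v_\pi(s_t)\le V^\pi(s)-V^\pi(s)^2\le1/4$. By Cauchy–Schwarz,

$$\sum_t\gamma^t\,\mathbb E_\pi\sqrt{v_\pi(s_t)}\le\sqrt H/2. \tag{6}$$

**Values.** Fix a consistent $E$ and a state, and write $A=A_\tau$. Differentiating $\sum_a\mu\omega A=0$ gives

$$\sum_a\mu\omega\dot A+\tau(1-\tau)\sum_a\mu|A|=0.$$

By (1), the quantities $\tau\sum_a\mu\max(A,0)$ and $(1-\tau)\sum_a\mu\max(-A,0)$ are equal. Their common value equals both $\tau(1-\tau)\sum_a\mu|A|$ and $\frac12\sum_a\mu\omega|A|$. Dividing the display by $\sum_a\mu\omega$ therefore yields

$$\dot V_\tau(s)=\tfrac12\mathbb E_\nu|A|+\gamma\,\mathbb E_\nu\dot V_\tau(s').$$

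Here $A$ is the advantage of $\nu$, so $\mathbb E_\nu|A|\le\sqrt{v_\nu(s)}$. Unrolling and applying (6) gives $0\le\dot V_\tau\le\sqrt H/4$. The same bounds hold for $\dot Q_\tau$.

**Returns.** Write $\pi=\pi_\tau$. By (2), $\dot\pi=B\pi\,(\dot Q_\tau-\mathbb E_\pi\dot Q_\tau)$. Differentiating the Bellman equation of $\pi$ gives

$$\dot J_\beta=B\sum_t\gamma^t\,\mathbb E_\pi\operatorname{Cov}_{a\sim\pi}\big(\dot Q_\tau(s_t,a),Q^\pi(s_t,a)\big).$$

A variable in $[0,\sqrt H/4]$ has standard deviation at most $\sqrt H/8$. By (6),

$$|\dot J_\beta|\le B\cdot\frac{\sqrt H}8\cdot\frac{\sqrt H}2=\frac{\beta H^2}{16}.\qquad\blacksquare$$

### A.2 Proof of Lemma 1

The leaf payoffs are nondecreasing in $k$. By backward induction, so is $U(i,k)$, and

$$U(i,k)=\tau U(i+1,k+1)+(1-\tau)U(i+1,k).$$

The root therefore has value $h+D(\tau)$. Differentiating the binomial expectation gives

$$D'(\tau)=N\,\mathbb E[\psi(X+1)-\psi(X)],\qquad X\sim\operatorname{Bin}(N-1,\tau).$$

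Each increment lies in $[0,\lambda/N]$, so $0\le D'\le\lambda$.

Let $\tau\in W$. By Chebyshev's inequality, $|X-(N-1)\tau|\le\sqrt N$ with probability at least $3/4$. On this event, both $k=X$ and $k=X+1$ satisfy

$$\lambda|k/N-u|\le\lambda\big(w+2/\sqrt N\big)\le1/B+b/2\le b.$$

Neither term is clipped, so the increment equals $\lambda/N$. Hence $D'\ge3\lambda/4$. The bounds on $D$ follow from $D(u+w)=0$ and $\lambda w=1/B$. ∎

### A.3 Proof of Lemma 2

All chains of the stage have the same exit payoffs. Hence $U(C_{T,k})=f(U(L_{k,\ell}))$ for a function $f$ that does not depend on $k$. By (E3), $f$ has Lipschitz constant at most $(1-\eta)^\ell\le\zeta$. By (E1), $f(h^+)\ge h+Tg$. Port values lie in $[0,1]$ and $\zeta\le1/B$, so (a) and (b) hold for $t=T$.

For $t<T$, the value $U(C_{t,k})$ is a function of $U(C_{t+1,k})$ and $U(C_{t+1,k+1})$. This function does not depend on $k$, and by (E2) it is $1$-Lipschitz in the maximum norm. Backward induction gives (a).

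By Lemma 1, both exits at step $t$ have value at least $h+tg-1/B$. Backward induction with (E1) gives (b). The same induction along chain $k$ gives (c). ∎

### A.4 Proof of Lemma 3

**The policy rarely exits.** At a gate of step $t$, continuing has value at least $h+(t+1)g-1/B$ by Lemma 2(b). Exiting has value at most $h+tg$ by Lemma 1. The gap is at least $4\ln H/B$. By (3) and $\gamma^n\ge1/2$, the exit probability is at most $H^{-2}$. By Lemma 2(c), the same bound holds at each step of a chain that leads to an accurate port.

**The choices are almost independent.** Continuing is the better action at every gate, so

$$U(G_{t,k,i})=\tau U(C_{t+1,k+i})+(1-\tau)\big(h+tg+iD(\tau)\big).$$

By Lemma 2(a), $U(G_{t,k,1})-U(G_{t,k,0})$ is within $\zeta$ of $(1-\tau)D(\tau)$. The probability of child $1$ at $C_{t,k}$ is therefore within $B\zeta=H^{-2}$ of $p_t(\tau)$, for every $k$.

Couple these choices step by step with independent Bernoulli variables of means $p_t(\tau)$, and let $X$ be their sum. The policy reaches $C_{T,X}$ except with probability at most $2TH^{-2}$.

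**The count determines $\tau$.** On $W$, the argument of $\sigma$ in (5) lies in $[-1,0]$, where $\sigma'\ge1/6$. Lemma 1 gives

$$\frac d{d\tau}\big[(1-\tau)D\big]=(1-\tau)D'-D\ge\tfrac34\eta\lambda.$$

Thus $p_t'\ge\frac16\cdot\frac B2\cdot\frac34\eta\lambda=\eta/(16w)$, and $M'\ge T\eta/(16w)$ on $W$.

Since $\operatorname{Var}X\le T/4$, we have $|X-M(\tau)|\le\sqrt{T/(4\delta)}$ with probability at least $1-\delta$. The number $M(\hat\tau_X)$ is the projection of $X$ onto the interval $M(W)$, so $|M(\hat\tau_X)-M(\tau)|\le|X-M(\tau)|$. On this event,

$$|\hat\tau_X-\tau|\le\frac{16w}{T\eta}\sqrt{\frac T{4\delta}}=\frac{\rho w}2,$$

and port $X$ is accurate. The total failure probability is at most $\delta+(2T+\ell)H^{-2}\le\delta+1/H\le2\delta$. ∎

### A.5 Proof of Theorem 2 and Remark 2

Use the MDP of Section 3.4 and fix $\tau\in I$. Consider any stage whose window contains $\tau$.

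If its generation is less than $Z$, each accurate port is the root of a stage at level $h^+$ whose window contains $\tau$. By Lemma 2(b), that port has value at least $h^+-1/B$. In generation $Z$, every port pays at least $4b\ge h^+$. So Lemma 3 applies in both cases.

It follows that, with probability at least $1-2Z\delta=1-2b$, the policy reaches a final port with

$$|\hat\tau_k-\tau|\le\frac{\rho w_*}2=\frac{32}{b\eta\sqrt\delta\,B\sqrt{NT}}.$$

Now $B\sqrt{NT}=\Omega\big(\beta H^2\min\{1,\sqrt{\beta/\ln H}\}\big)$. We can therefore choose $c$ so that $\Lambda\rho w_*/2\le b$. Allowing for clipping, the payoff is then within $5b$ of $F(\tau)$. The failure event adds at most $2b$ to the error, and the factor $\gamma^n$ in (3) adds at most $b$. Hence $|J_\beta(\tau)-F(\tau)|\le8b=\varepsilon$.

Each stage has $O(H^3)$ nodes and there are $O(H^{Z-1})$ stages, which gives the state count. The function $F$ affects only the payoffs at the final ports. By (E3), changing these moves the first node of each final chain by at most $\zeta$. By (E2), the root moves by at most $\zeta\le H^{-3}$.

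For Remark 2, replace every edge by a path of $n_{\max}$ edges, where each new node has two identical children. The values $U$ are unchanged, and choices at the new nodes have no effect. At an original internal node, every sampled $j$-step return with $j\le n_{\max}$ equals $Q_\tau$, so (3) still holds there. Divide $N$ and $T$ by $n_{\max}$, rounding down, and use the new depths in (5). The depth is still at most $\frac34bH$, and (4) holds for large $H$. The proof applies unchanged. ∎

### A.6 Proof of Corollary 1

(a) Divide $\operatorname{logit}(I)$ into the stated number of equal cells. Each has length at most $32\varepsilon/(\beta H^2)$. By Theorem 1, some midpoint has return within $\varepsilon$ of the maximum. Choosing the midpoint with the largest answer loses at most another $2\varepsilon$.

(b) Take $K$ disjoint open intervals of length $2/\Lambda$ in $I$. Let $F_i$ be the triangular bump of height $1$ on interval $i$. In the MDP that Theorem 2 gives for $F_i$, answer trial $\tau$ with $F_i(\tau)$. These answers are valid, and $\max_IJ_\beta\ge1-\varepsilon$.

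Fix the tuner's randomness and run it with all answers equal to zero. Its trials and output meet at most $m+1$ of the intervals. For every other $i$, the run on MDP $i$ is identical, and its output has return at most $\varepsilon$. Averaging over the randomness and a uniform $i$ proves the claim. ∎

### A.7 Proof of Corollary 2

Put $b=\varepsilon/16$ and $b'=\eta b/4$. Choose an integer $j$ with $(1-\eta)^j\le b'$. Then choose $0<\eta'\le b'/2$ with $(1-\eta')^j\ge1-2b$.

Let $\mathcal G$ be the graph of Section 3.4 for $F$, with parameters $(\varepsilon/2,\eta')$ and with its root at depth $2$. Its value lies in $[b,1-4b]$ for every $\tau$, by (E1). Give a new root the following two children. They fit within depth $n$ for large $H$.

- Child $1$ leads to $\mathcal G$ or to a leaf with payoff $0$. Its value lies in $[\tau b,\tau(1-4b)]$.
- Child $0$ begins a chain of $j$ nodes with exit payoffs $b'$. The chain ends at a leaf with logged payoff $1$ and true payoff $0$. Its logged value is $b'+(1-b')\tau^j$, and its true payoff is at most $b'$.

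If $\tau\in I$, child $1$ has value at least $4b'$ and child $0$ at most $2b'$. At child $1$, the graph $\mathcal G$ is preferred by at least $b$. These gaps are constants and $B\ge H$, so the policy enters $\mathcal G$ with probability $1-o(1)$ as $H\to\infty$. Its return is within $\varepsilon/2+o(1)$ of $F(\tau)$.

If $\tau<\eta'$, child $0$ is preferred by at least $b'/2$. If $\tau>1-\eta'$, it is preferred by at least $2b$. In both cases $F(\tau)=0$ and the true return is at most $b'+o(1)$.

For the remaining $\tau$, we have $F(\tau)=0$ and the guarantee for $\mathcal G$ applies. Either child then gives true return at most $\varepsilon/2$. All error terms are uniform in $\tau$. ∎

### A.8 Proof of Theorem 3

**Part (a).** In Appendix A.1, it suffices to consider the $2^S$ sets $E$ that contain one action per state. The corresponding policy plays that action with probability $\tau$. By Cramer's rule, each of its $S$ action gaps is a rational function with a nonvanishing denominator and a numerator of degree at most $S$. The nonzero numerators have at most $S^22^S$ roots in total. Between consecutive roots, one set $E$ stays consistent and its gaps keep their signs. The greedy policy is therefore constant there.

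**Simulating arithmetic.** Identify nodes with their values, and let $q=\tau(1-\tau)$. For $x,y\in[0,1]$,

$$e(x,1)=\tau+(1-\tau)x\ \ge\ \tau y=e(y,0).$$

Therefore

$$x\oplus y:=e\big(e(x,1),e(y,0)\big)=\tau^2+q(x+y).$$

Represent a real number $z$ by a pair of nodes $(x,y)$ with $z=x-y$. The following operations each use a constant number of nodes.

- Swapping the pair gives $-z$.
- The pair $(x\oplus x',y\oplus y')$ gives $q(z+z')$. Taking $z'=0$ gives $qz$.
- Applying $e(\cdot,0)$ to both nodes gives $\tau z$, and applying $e(\cdot,1)$ gives $(1-\tau)z$. Subtracting these with the previous two operations gives $q(2\tau-1)z$.
- The pair $(e(x,y)\oplus e(x,y),\ x\oplus y)$ gives $q(2\tau-1)|z|$.

By composition, we obtain each of $z$, $z\pm z'$ and $|z|$ multiplied by the common factor $\chi=q^3(2\tau-1)^2\ge0$. Nodes with identical children pad all these gadgets to the same constant height. The inputs $1$ and $\tau$ are represented by $(1,0)$ and $(e(1,0),0)$.

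Suppose a layered circuit of depth $d$ computes $\phi(\tau)$ from $1$ and $\tau$, using addition, subtraction, absolute value and copying. We obtain two nodes $x,y$ in the same layer with $x-y=\chi^d\phi(\tau)$, using $O(1)$ nodes per gate. Multiply all their leaf payoffs by $1/20$. Then $x,y\le1/20$ and $x-y=\chi^d\phi/20$.

**Turning the sign into a return.** Let $j=7(13d+7)$ and $\xi=0.9^j$, so that $\xi\le2^{-13d-7}$. Give a new root two children.

- Child $1$ leads to $x$ or to a chain of $j$ nodes with exit payoffs $1/20$ and final payoff $1$. The chain has value $\frac1{20}+\frac{19}{20}\tau^j$.
- Child $0$ leads to $y$ or to a leaf with payoff $\frac1{20}+\xi$.

From child $1$, the greedy policy follows the chain and receives payoff $1$. From child $0$, it receives at most $0.1$. The value of child $1$ minus that of child $0$ is

$$\frac{1-\tau}{20}\chi^d\phi(\tau)-\tau\Big(\xi-\frac{19}{20}\tau^j\Big).$$

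On $[0.1,0.9]$, the subtracted term lies in $(0,\xi)$. On $[5/8,3/4]$, we have $\chi\ge2^{-12}$ and $(1-\tau)/20\ge2^{-7}$. Let $n=O(d)$ be the depth of the graph, and take $H=10n$, so that $\gamma^n\ge0.9$. Then

$$\begin{aligned}\tau\in[0.1,0.9],\ \phi(\tau)\le0&\ \Longrightarrow\ J_\infty(\tau)\le0.1,\\ \tau\in[5/8,3/4],\ \phi(\tau)\ge2^{-d}&\ \Longrightarrow\ J_\infty(\tau)\ge0.9.\end{aligned} \tag{7}$$

**Part (b).** Put $y_0=16\tau-11$ and $y_i=2|y_{i-1}|-1$. By induction, $y_k$ is linear between consecutive points of the stated grid and alternates between $1$ and $-1$ on it. It has a layered circuit with $O(k)$ gates. Apply (7) with $\phi=y_k$.

**Part (c).** Take a 3-CNF formula on $k$ variables. Represent variable $i$ by $y_{i-1}$ and its negation by $-y_{i-1}$. For each clause, sum $z+|z|$ over its literals $z$. Combine the clause values, in any order, using $z+z'-|z-z'|=2\min(z,z')$. The result $\phi$ is at least the smallest clause value, and it is zero if any clause value is zero. It has a layered circuit of polynomial size and depth $d\ge k$.

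If $\phi(\tau)>0$, then setting variable $i$ true exactly when $y_{i-1}>0$ satisfies the formula. So an unsatisfiable formula has $\phi\equiv0$.

Conversely, let $\theta_1,\dots,\theta_k\in\{\pm1\}$ encode a satisfying assignment. Set $y_k=0$ and, going backward, $y_{i-1}=\theta_i(1+y_i)/2$. Each $y_{i-1}$ is a nonzero multiple of $2^{-k}$ in $(-1,1)$ with sign $\theta_i$, and $2|y_{i-1}|-1=y_i$. Thus $\tau=(y_0+11)/16$ lies in $[5/8,3/4]$ and satisfies $\phi(\tau)\ge2^{-k}\ge2^{-d}$.

By (7), the two cases give maximum return at most $0.1$ and at least $0.9$, respectively. The MDP is constructed in polynomial time, and its rewards and discount are rationals of polynomial bit length. ∎
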